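# Gradual Data Disclosure under Strong ℓ₁-Privacy: The Price of Relaxing a Small Leakage Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds useful data $Y$, correlated with private data $X$ that it cannot observe, and discloses information in $K$ rounds. After round $i$, everything disclosed so far must satisfy the strong $\ell_1$-privacy criterion with leakage budget $\epsilon_i$. For a single round, Zamani, Oechtering and Skoglund showed that a small leakage $\epsilon$ can raise the utility linearly in $\epsilon$ above its perfect privacy value. We show that this gain cannot be collected afterwards. For every source in their class and all small $\epsilon$, if a perfectly private first release is within $\delta$ of optimal, then a second release exceeds the perfect privacy value by at most $O(\epsilon^2+\delta\epsilon)$.

We then determine the worst-case price of gradual disclosure, i.e., the unavoidable shortfall from the single-round optimum in the worst round. For sources with $|\mathcal X|\le m$ and budgets at most $m^{-1/2}$, it is $\Gamma\log m$ up to $O(\log K+\log\log m)$, where $\Gamma$ is an explicit function of the ratios of the budgets. For two rounds $\Gamma=\frac14(1-\epsilon_1/\epsilon_2)$, and for $K$ rounds the supremum of $\Gamma$ is $\frac{K-1}{2K}$. In particular, doubling a small budget can cost $(\frac18-o(1))\log m$ bits, whereas under the strong $\chi^2$-privacy criterion it never costs more than $3/4$ of a bit.

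## I. Introduction

Disclosed data cannot be withdrawn, but privacy requirements change. An agent may begin with a cautious release and later be allowed to leak slightly more. It then matters whether the first release can be extended to one that is nearly optimal for the new budget.

Mechanism design for a single release has been studied in, e.g., [1]–[6]. In [2], the maximum of $I(U;Y)$ under the Markov chain $X-Y-U$ and independence of $U$ and $X$ is expressed as a linear program over the extreme points of a polytope. In [3], a per-letter $\chi^2$ constraint is treated for an invertible leakage matrix. In [1], the strong $\ell_1$-privacy criterion is introduced. For small leakage and a non-degenerate source, the optimal posteriors are shown to be perturbations of the extreme points in [2], and the first-order gain is found by linear programming. Further bounds for per-letter criteria are given in [4], and average total variation is used in [5]. In [6], different letters of one release have different budgets.

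Several releases have also been considered. In [7], a successive disclosure problem is posed in a rate-distortion setting. In [8], releases are designed one after another under mutual information constraints on colluding users. In differential privacy, the budget of the Laplace mechanism can be relaxed without any loss of accuracy [9], and [10] extends this to a large class of additive mechanisms. In source coding, successive refinement can be lossy [11], but under squared error the loss is at most half a bit [12].

In this paper, we ask whether the design of [1] can be strengthened in the same way, so that nested releases are optimal, or nearly so, for several budgets. The answer is negative, and we quantify the loss. To our knowledge, the only earlier bound on it is $\log\operatorname{rank}P_{X|Y}$, which follows from [2] by never refining the first release, and no lower bound was known.

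Our contributions are the following.

**(i)** In Section II, we define the price of gradual disclosure.

**(ii)** In Section III-A, we show for every source in the class of [1] that, as $\epsilon\to0$, the price for the budgets $(0,\epsilon)$ is the entire gain from leakage, up to $O(\epsilon^2)$. For all other finite sources this holds up to $O(\epsilon^2\log^2(1/\epsilon))$.

**(iii)** In Sections III-B and III-C, we give a gradual mechanism for every source and all budgets. For budgets at most $m^{-1/2}$, we construct sources with $|\mathcal X|\le m$ on which its guarantee is tight up to $O(\log K+\log\log m)$.

**(iv)** In Section IV, we explain the geometry and show that, for positive budgets, the price under the strong $\chi^2$ criterion is bounded independently of the alphabets. Section V contains an example.

Section VI concludes the paper.

## II. System Model and Problem Formulation

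All random variables have finite alphabets, $P_X$ and $P_Y$ have positive entries, and logarithms are to base 2. We write $W=P_{X|Y}$ for the leakage matrix, $r$ for its rank, and $W_\Omega$ for its columns indexed by $\Omega\subseteq\mathcal Y$. The leakage of a distribution $q$ on $\mathcal Y$ is
$$\ell(q)=\|Wq-P_X\|_1 .$$

**Definition 1** ([1]). Disclosed data $U$ is *$\epsilon$-private* if $X-Y-U$ and $\ell(P_{Y|U=u})\le\epsilon$ for all $u$. We put
$$f_\epsilon=\max_{U\ \epsilon\text{-private}}I(U;Y),\qquad L(\epsilon)=H(Y)-f_\epsilon .$$

The maximum is attained, since by concavity of entropy it suffices to use the finitely many extreme points of $\{q:\ell(q)\le\epsilon\}$ as posteriors.

**Definition 2.** A source is *regular* if $r=|\mathcal X|<|\mathcal Y|$ and, for every invertible $W_\Omega$, the vector $W_\Omega^{-1}P_X$ is strictly positive whenever it is non-negative.

This is the class $\mathcal H_{XY}$ of [1], together with the standing assumptions of that paper.

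**Definition 3.** Let $K\ge2$ and $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_K)$ with $0\le\epsilon_1<\dots<\epsilon_K$. A *gradual mechanism* is a Markov chain
$$X-Y-U_K-U_{K-1}-\dots-U_1\tag{1}$$
in which each $U_i$ is $\epsilon_i$-private. The *price of gradual disclosure* is
$$\Delta(\boldsymbol\epsilon)=\inf\ \max_{i}\,\big[f_{\epsilon_i}-I(U_i;Y)\big]=\inf\ \max_i\,\big[H(Y|U_i)-L(\epsilon_i)\big],$$
where the infimum is over gradual mechanisms.

**Remark 1.** If the agent sends messages $M_1,\dots,M_K$, then $U_i=(M_1,\dots,M_i)$ satisfies (1). Conversely, under (1), $(U_1,\dots,U_i)$ induces the same posterior as $U_i$. The budgets are known in advance, so our lower bounds also apply to an agent who learns them one at a time.

We use two tools. The first is *time sharing*: the agent selects one of several gradual mechanisms at random and includes the selection in every $U_i$. The result is a gradual mechanism with averaged utilities. The second is the extreme point argument of [2].

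**Lemma 1.** Let $F$ be a matrix of rank at most $k$ whose columns are indexed by the values of a random variable $V$ and whose row space contains $\mathbf 1^T$. There is a kernel $P_{\tilde V|V}$ with $FP_{V|\tilde V=v}=FP_V$ for all $v$ and $H(V|\tilde V)\le\log k$.

*Proof.* Write $P_V$ as a convex combination of the extreme points of $\{p\ge0:Fp=FP_V\}$ and use them as posteriors. Each is a distribution with at most $k$ non-zero entries. ∎

If $X-Y-V$, the choice $F=P_{X|V}=WP_{Y|V}$ gives $X-Y-V-\tilde V$ with
$$\tilde V\ \text{0-private},\qquad H(Y|\tilde V)\le H(Y|V)+\log r.\tag{2}$$
Taking $V=Y$ shows that $L(0)\le\log r$. Hence $0\le\Delta(\boldsymbol\epsilon)\le\log r$.

## III. Gradual Privacy Mechanism Design

### A. Refining a perfectly private release

In this part the source is fixed and the budgets are $(0,\epsilon)$. Let $\omega=\epsilon$ if the source is regular, and $\omega=\epsilon\log(1/\epsilon)$ otherwise.

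**Theorem 1.** For every source there are $C,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. We have $f_\epsilon\le f_0+C\omega$, and every gradual mechanism for $(0,\epsilon)$ with $I(U_1;Y)=f_0-\delta$ satisfies
$$I(U_2;Y)\le f_0+C(\epsilon^2+\delta\omega).\tag{3}$$

*Proof.* See Appendix A. ∎

Thus, for a regular source, a gain of order $\epsilon$ in the second round requires a sacrifice in the first round that does not vanish with $\epsilon$.

**Corollary 1.** For every source, $\Delta(0,\epsilon)=f_\epsilon-f_0-O(\omega^2)$ as $\epsilon\to0$.

*Proof.* Repeating an optimal 0-private release gives $\Delta\le f_\epsilon-f_0$. Conversely, a gradual mechanism has either $\delta\ge f_\epsilon-f_0$ or $\delta\le C\omega$. In the latter case, (3) gives $f_\epsilon-I(U_2;Y)\ge f_\epsilon-f_0-O(\omega^2)$. ∎

The order in (3) is exact for regular sources with a linear gain.

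**Proposition 1.** Let the source be regular, with $f_\epsilon\ge f_0+c\epsilon$ for some $c>0$ and all small $\epsilon$. There is $c'>0$ such that, for all small $\epsilon$ and all $\delta\in[0,f_0]$, some gradual mechanism has $I(U_1;Y)=f_0-\delta$ and $I(U_2;Y)\ge f_0+c'(\epsilon^2+\delta\epsilon)$.

*Proof.* Let $U_1$ be optimal for zero leakage. Split each of its posteriors $v$ into the posteriors $(1-\frac\epsilon2)v+\frac\epsilon2e_y$ with weights $v(y)$, where $e_y$ is the point mass at $y$. These have leakage at most $\epsilon$. Since $f_0<H(Y)$, some $v$ is not a point mass, so by Pinsker's inequality the gain is at least $c''\epsilon^2$ for some $c''>0$.

A second mechanism has constant $U_1$ and an optimal $\epsilon$-private $U_2$. We have $f_0>0$ because $W$ has a non-trivial null space [2]. Time sharing with weight $\delta/f_0$ on the second mechanism gives $I(U_2;Y)-f_0\ge(1-\delta/f_0)c''\epsilon^2+(\delta/f_0)c\epsilon$, which proves the claim. ∎

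### B. A design for arbitrary budgets

Let $w$ be a distribution on $\{1,\dots,K\}$. Let $c_i(w)$ be the least mass that must be removed from $w$ to bring the weighted sum of the budgets down to $\epsilon_i$:
$$c_i(w)=\min\Big\{\sum_jx_j:\ 0\le x_j\le w_j,\ \sum_j(w_j-x_j)\epsilon_j\le\epsilon_i\Big\}.$$
By linear programming duality,
$$c_i(w)=\max_{s\ge0}\Big\{\sum_jw_j\min(1,s\epsilon_j)-s\epsilon_i\Big\}.\tag{4}$$
The maximum is attained at $s=0$ or at some $s=1/\epsilon_j$, so $c_i$ is continuous. Define
$$\Gamma(\boldsymbol\epsilon)=\max_w\sum_iw_i\,c_i(w).\tag{5}$$
This number depends only on the ratios of the budgets.

**Proposition 2.** We have $\Gamma(\epsilon_1,\epsilon_2)=\frac14(1-\epsilon_1/\epsilon_2)$. In general $\Gamma\le\frac{K-1}{2K}$. If $\epsilon_i\le\kappa\epsilon_{i+1}$ for all $i<K$, then $\Gamma\ge\frac{K-1}{2K}-\kappa$.

*Proof.* For $K=2$ we have $c_2=0$ and $c_1=w_2(1-\epsilon_1/\epsilon_2)$. In general $c_i\le\sum_{j>i}w_j$, and
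$$\sum_{i<j}w_iw_j=\tfrac12\Big(1-\sum_iw_i^2\Big)\le\frac{K-1}{2K}.\tag{6}$$
For the last claim, take $w$ uniform and $s=1/\epsilon_{i+1}$ in (4). This gives $c_i\ge(K-i)/K-\kappa$ for $i<K$. ∎

Ordinary time sharing does not average per-letter leakages. The next lemma averages them by concealing the selection.

**Lemma 2.** Let $(U^t_K,\dots,U^t_1)$, $t=1,\dots,N$, be chains of the form (1), and let $\pi$ be a distribution on $\{1,\dots,N\}$. There is a chain (1) in which every posterior of $Y$ given $U_i$ has the form $\sum_t\pi_tP_{Y|U_i^t=u_t}$, and
$$H(Y|U_i)\le\sum_t\pi_tH(Y|U_i^t)+\log N .$$

*Proof.* Draw $T\sim\pi$ independently of $(X,Y)$. Put $Y_T=Y$, and let the other $Y_t$ be fresh independent samples from $P_Y$. Run chain $t$ on $Y_t$, independently for each $t$, and let $U_i$ be the list of the $N$ outputs of round $i$. The $Y_t$ and the outputs are jointly independent of $T$, and $Y=Y_T$. This gives the posteriors, and $H(Y|U_i)\le H(Y|U_i,T)+H(T)$ gives the bound. ∎

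**Theorem 2.** For every source and all budgets,
$$\Delta(\boldsymbol\epsilon)\le\min\Big\{\frac{K-1}{2K}\log r,\ \ \Gamma(\boldsymbol\epsilon)\log r+\log(2K)\Big\}.$$

*Proof.* By time sharing, the achievable vectors $(H(Y|U_i)-L(\epsilon_i))_i$ form a bounded convex set. By the minimax theorem, it suffices to find for each $w$ a gradual mechanism for which
$$S=\sum_iw_i\,[H(Y|U_i)-L(\epsilon_i)]$$
obeys the bound. Let $V_j$ be an optimal $\epsilon_j$-private release, and let $\tilde V_j$ be given by (2).

For the first bound, announce an index $j\sim w$. Release $\tilde V_j$ in the rounds $i<j$ and $(V_j,\tilde V_j)$ in the rounds $i\ge j$. Then
$$H(Y|U_i)\le\sum_jw_jL(\epsilon_j)+\sum_{j>i}w_j\log r .$$
The terms $L(\cdot)$ cancel in $S$, and (6) applies.

For the second bound, divide $[0,1]$ into consecutive intervals of lengths $w_K,\dots,w_1$, with labels $K,\dots,1$. Let $j(x)$ be the label at $x$. In the definition of $c_i=c_i(w)$ it is optimal to remove mass from the largest budgets first. Hence
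$$\int_{c_i}^1\epsilon_{j(x)}\,dx\le\epsilon_i,\qquad c_1\ge\dots\ge c_K=0.\tag{7}$$
The points $c_i$ cut the intervals into at most $2K$ pieces. To a piece with label $j$, assign the chain whose output in round $i$ is $\tilde V_j$ if the piece lies in $[0,c_i]$, and $(V_j,\tilde V_j)$ otherwise. It has the form (1) because the $c_i$ are non-increasing.

Apply Lemma 2 with the lengths of the pieces as weights. By (7) and the convexity of $\ell$, the resulting $U_i$ is $\epsilon_i$-private. Moreover,
$$H(Y|U_i)\le\sum_jw_jL(\epsilon_j)+c_i\log r+\log(2K).$$
Therefore $S\le\Gamma\log r+\log(2K)$. ∎

### C. A matching lower bound

The coefficient $\Gamma$ cannot be improved, whatever the ratios of the budgets are. In this part all implied constants are absolute.

**Theorem 3.** Let $m\ge4$ and $\epsilon_K\le m^{-1/2}$. There is a regular source, depending on $\boldsymbol\epsilon$, with $|\mathcal X|\le m$ and $|\mathcal Y|\le m^2$ such that
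$$\Delta(\boldsymbol\epsilon)\ge\Gamma(\boldsymbol\epsilon)\log m-O(\log K+\log\log m).$$

If $K^2\log m>\sqrt m$, the error term absorbs the main term and the source of Section V suffices. So assume $K^2\log m\le\sqrt m$, and put
$$D=\Big\lfloor\log\frac m{K+2}\Big\rfloor,\qquad d=2^D,\qquad R=KD .$$
Then $d>K+2$, $\epsilon_K<d^{-1/2}$ and $\epsilon_KRK\le1$.

Let $w$ attain (5), and let $s_i$ attain (4) for this $w$. Define
$$\alpha_j=1-\sum_iw_i\min(1,s_i\epsilon_j)\in[0,1],\qquad t_j=\lceil\alpha_jD\rceil .\tag{8}$$
By (4) and (5),
$$\sum_jw_j\alpha_j=1-\Gamma-\sum_iw_is_i\epsilon_i.\tag{9}$$

*The useful data.* Let $Z=(A,B)$ be uniform on $\mathcal Z=\{0,1\}^D\times\{0,1\}^D$. Write $z_{[j]}$ for $z=(a,b)$ with the first $t_j$ bits of $a$ deleted. Independently, let $J=0$ with probability $R/(R+K)$, and let $J=j$ with probability $1/(R+K)$ for each $j=1,\dots,K$. Set
$$Y=\begin{cases}(0,Z),&J=0,\\ (j,Z_{[j]}),&J=j\ge1.\end{cases}$$
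Thus $Y$ is a record that occasionally arrives truncated.

To a distribution $q$ on $\mathcal Y$ we associate the following vectors, all linear in $q$, where $1\le j\le K$:
$$q_0(z)=q(0,z),\qquad q_j(z)=R\,2^{-t_j}q(j,z_{[j]}),$$
$$\rho=q_0-\sum_{j=1}^Kq_j,\qquad\mu_j(b)=\sum_aq_j(a,b).$$
We have $\|\rho\|_1\le R$ and $\|\mu_j\|_1\le R$. A bar denotes subtraction of the mean entry, so $\|\bar\rho\|_1\le2R$ and $\bar\mu_j\ge-R/d$.

*The private data.* The vector $\rho$ has $d^2$ entries. We compress it with a standard estimate of Kashin–Garnaev–Gluskin type [13].

**Lemma 3.** There is $G\in\{\pm1\}^{d\times d^2}$ such that, for all $x\in\mathbb R^{d^2}$,
$$\|x\|_2\le\frac{\sqrt2}{d}\|Gx\|_1+4\sqrt{\frac{2D}d}\,\|x\|_1 .$$

*Proof.* See Appendix B. ∎

The alphabet $\mathcal X$ consists of the letters $(0,l,\pm)$ with $1\le l\le d$, and $(j,b)$ with $1\le j\le K$ and $b\in\{0,1\}^D$. Hence $|\mathcal X|=(K+2)d\le m$ and $|\mathcal X|<d^2<|\mathcal Y|\le(K+1)d^2\le m^2$. Define $W$ by its action on distributions:
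$$(Wq)(0,l,\pm)=\frac1{4d}\Big(1\pm\frac{(G\bar\rho)(l)}{2R}\Big),\qquad(Wq)(j,b)=\frac1{2Kd}+\frac{\epsilon_j}2\bar\mu_j(b).$$
These entries are affine in $q$ and sum to one. They are non-negative because $\|\bar\rho\|_1\le2R$ and $\epsilon_jRK\le1$. For $q=P_Y$, the vectors $q_0,\dots,q_K$ are constant and all barred vectors vanish. Therefore
$$\ell(q)=\frac{\|G\bar\rho\|_1}{4Rd}+\sum_{j=1}^K\frac{\epsilon_j}2\|\bar\mu_j\|_1.\tag{10}$$

Each budget on its own admits a good mechanism.

**Lemma 4.** $L(\epsilon_j)\le\alpha_jD+4+\log(K+2)$.

*Proof.* Release $Z_{[j]}$ if $J\in\{0,j\}$, and a fixed symbol $*$ otherwise. This is a function of $Y$.

Given an output other than $*$, the posterior satisfies $q_0=q_j$, and the other $q_k$ vanish. So $\rho=0$ and $\|\mu_j\|_1<1$, and (10) is at most $\epsilon_j$. The entropy of this posterior is at most $t_j+1\le\alpha_jD+2$.

Given $*$, all $q_k$ are constant, so the leakage is zero. This output has probability at most $1/D$, and its posterior has entropy at most $2D+\log(K+1)$. ∎

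The next lemma is the main step. It shows that no nested family of releases can match these mechanisms.

**Lemma 5.** Suppose that (1) holds and that $U_i$ is $\epsilon_i'$-private, for some numbers $\epsilon'_i\le d^{-1/2}$. Then
$$\sum_iw_iH(Y|U_i)\ge\Big(1-\sum_iw_is_i\epsilon_i'\Big)D-O(\log(KD)).$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* Combine Lemma 4, Lemma 5 with $\epsilon_i'=\epsilon_i$, and (9). Every gradual mechanism satisfies
$$\sum_iw_i[H(Y|U_i)-L(\epsilon_i)]\ge\Gamma D-O(\log(KD)).$$
Since $\log m-\log(K+2)-1\le D\le\log m$, this is the claimed bound. Appendix D shows that it survives a perturbation of $W$ that makes the source regular. ∎

**Corollary 2.** Let $m\ge4$.

(a) If $\epsilon_K\le m^{-1/2}$, the supremum of $\Delta(\boldsymbol\epsilon)$ over sources with $|\mathcal X|\le m$ is $\Gamma(\boldsymbol\epsilon)\log m\pm O(\log K+\log\log m)$.

(b) The supremum over these sources and over all lists of $K$ budgets is $\frac{K-1}{2K}\log m-O(\log\log m)$, uniformly in $K$.

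*Proof.* Part (a) combines Theorems 2 and 3, and the upper bound in (b) is in Theorem 2. For the lower bound, take $K'=\min(K,\lfloor\log m\rfloor)$ budgets below $m^{-1/2}$ with consecutive ratios at most $1/\log m$. Apply Theorem 3 and Proposition 2. Adding $K-K'$ further budgets cannot decrease $\Delta$, and $\big(\frac{K-1}{2K}-\frac{K'-1}{2K'}\big)\log m\le1$. ∎

## IV. Geometric Interpretation and Discussion

In [1], the extreme point used for the letter $u$ is moved so that $P_{X|U=u}=P_X+\epsilon J_u$. The vectors $J_u$ have to cancel only on average over all letters. Entropy can have different slopes at different extreme points, and a linear gain results. Once an extreme point has been disclosed, the perturbations must cancel at that point itself, and the linear term disappears. Theorem 1 is a stable version of this observation.

The per-letter form of the criterion is essential here. Under the average criterion $\mathbb E\,\ell(P_{Y|U})\le\epsilon$, which is that of [5] up to normalization, the agent can follow a 0-private $U_1$ by revealing $Y$ with probability $\epsilon/2$. This gains $\frac\epsilon2H(Y|U_1)$.

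In Theorem 3, the two terms of (10) have separate roles. The first forces every concentrated part of a posterior to be accompanied by truncated records of some type $j$, which leaves $t_j$ bits of $A$ hidden. The second charges leakage $\epsilon_j$ for revealing $B$ together with type $j$. An earlier round can avoid this charge only by hiding $B$ in addition to those $t_j$ bits.

The strong $\ell_1$ criterion and the strong $\chi^2$ criterion, $\chi^2(P_{X|U=u}\|P_X)\le\epsilon^2$ for all $u$, imply each other up to a source-dependent rescaling of $\epsilon$ [1, Proposition 1]. Nevertheless, their prices behave differently. Let $\Delta_{\chi^2}$ be the price when the $\chi^2$ criterion is used in Definitions 1 and 3.

**Proposition 3.** For every source and all budgets with $\epsilon_1>0$,
$$\Delta_{\chi^2}(\boldsymbol\epsilon)\le\frac{K-1}{2K}\log(2N),\qquad N=\lceil\epsilon_K^2/\epsilon_1^2\rceil .$$

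*Proof.* We use the sampling idea known as Maurey's empirical method. Let $V$ satisfy the criterion with leakage $\epsilon_K$. Form a list $V'$ of length $N$ with $V$ in a uniformly random position and fresh independent copies of $V$ elsewhere. As in Lemma 2, $H(Y|V')\le H(Y|V)+\log N$, and $P_{X|V'}-P_X$ is the average of $N$ independent zero-mean vectors. Each has length at most $\epsilon_K$ in the Euclidean norm that defines $\chi^2$. Hence $\psi(V')=\chi^2(P_{X|V'}\|P_X)$ has mean at most $\epsilon_K^2/N\le\epsilon_1^2$.

Apply Lemma 1 to $V'$ with the two rows $\mathbf 1^T$ and $\psi$. We obtain $\tilde V$ with $\mathbb E[\psi(V')|\tilde V]\le\epsilon_1^2$. By convexity, $\tilde V$ satisfies the criterion with leakage $\epsilon_1$. Also $X-Y-V-\tilde V$ and $H(Y|\tilde V)\le H(Y|V)+\log(2N)$. Use this in place of (2) in the proof of the first bound of Theorem 2. ∎

For the budgets $(\epsilon,2\epsilon)$ we get $\Delta_{\chi^2}\le3/4$ for every source. In contrast, the worst-case $\ell_1$ price is $\frac18\log m\pm O(\log\log m)$ whenever $0<2\epsilon\le m^{-1/2}$.

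## V. Example

Let
$$W=\begin{bmatrix}0&1/4&1\\1&3/4&0\end{bmatrix},\qquad P_Y=\big[\tfrac15,\ \tfrac25,\ \tfrac25\big]^T .$$
Then $P_X$ is uniform and the source is regular. The perfect privacy polytope has the extreme points $(\frac12,0,\frac12)$ and $(0,\frac23,\frac13)$. By strict concavity, every optimal 0-private release has these posteriors, with total probabilities $\frac25$ and $\frac35$.

*Single release.* Map $Y=1$ to $U=1$ and $Y=2$ to $U=2$, and set $P_{YU}(3,1)=\frac15+t$ and $P_{YU}(3,2)=\frac15-t$. The two leakages are $t/(\frac25+t)$ and $t/(\frac35-t)$, so $t=2\epsilon/5$ is admissible for $\epsilon\le\frac12$. The utility is convex in $t$, with value $f_0$ and derivative $\log\frac32$ at $t=0$. Thus
$$f_\epsilon-f_0\ge\tfrac25\epsilon\log\tfrac32\ge0.233\,\epsilon .$$

*Two releases.* Let $U_1$ be optimal for zero leakage. A refinement cannot enlarge the support of a posterior. It can therefore change the probability of $Y=3$ by at most $\epsilon/2$ at the first extreme point and $2\epsilon/3$ at the second. The corresponding $\chi^2$ divergences are at most $\epsilon^2$ and $2\epsilon^2$. Since $\mathrm{KL}\le\chi^2\log e$,
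$$I(U_2;Y)-f_0=\mathbb E\,\mathrm{KL}(P_{Y|U_2}\|P_{Y|U_1})\le\tfrac85\epsilon^2\log e\le2.31\,\epsilon^2 .$$
At $\epsilon=10^{-3}$, the refinement obtains less than one percent of the gain available to a single release.

## VI. Conclusion

For regular sources, the first-order gain from a small leakage cannot be obtained by extending a nearly optimal perfectly private release. For sources with $|\mathcal X|\le m$ and budgets at most $m^{-1/2}$, the worst-case price of gradual disclosure is $\Gamma(\boldsymbol\epsilon)\log m$ up to $O(\log K+\log\log m)$. The upper bound also holds for larger budgets, where we have not determined the worst-case price.

## Appendix A

We prove Theorem 1. Constants depend only on the source and may change from line to line, and $\epsilon$ is sufficiently small.

Let $\mathbb S=\{q\ge0:Wq=P_X\}$, and let $\mathbb S^*$ be its set of extreme points. As in [2],
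$$L(0)=\min\Big\{\sum_{v\in\mathbb S^*}\beta_vH(v):\ \beta\ge0,\ \sum_v\beta_vv=P_Y\Big\}.$$
By duality there is $\lambda\in\mathbb R^{\mathcal Y}$ with $\lambda^Tv\le H(v)$ on $\mathbb S^*$ and $\lambda^TP_Y=L(0)$. Put $\phi(q)=H(q)-\lambda^Tq$. Then $\phi$ is concave and non-negative on $\mathbb S$, and for every $U$,
$$\mathbb E\,\phi(P_{Y|U})=f_0-I(U;Y).\tag{11}$$
For $v\in\mathbb S^*$, let $\gamma_v(q)$ be the mass of $q$ outside the support of $v$.

**Step 1.** *For every $q\in\mathbb S$ there is $v\in\mathbb S^*$ with $\gamma_v(q)\le C\phi(q)$.*

Write $q=\sum_v\beta_vv$ as a convex combination. By Pinsker's inequality,
$$\begin{aligned}\phi(q)&=\sum_v\beta_v\big[\phi(v)+\mathrm{KL}(v\|q)\big]\ge\frac12\sum_v\beta_v\|v-q\|_2^2\\&=\frac14\sum_{v,v'}\beta_v\beta_{v'}\|v-v'\|_2^2\ge\frac1C\big(1-\max_v\beta_v\big).\end{aligned}$$
Choose the $v$ with the largest weight and note that $\gamma_v(q)\le1-\beta_v$.

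**Step 2.** *If $p$ is a distribution with $\ell(p)\le\epsilon$, then $\phi(p)\ge-C\omega$.*

Let $x=W^+(Wp-P_X)$, where $W^+$ is the pseudo-inverse, and let $t=\|x\|_\infty/\min_yP_Y(y)\le C\epsilon$. Then $q=(p-x+tP_Y)/(1+t)$ lies in $\mathbb S$, and $\|p-q\|_1\le C\epsilon$. The modulus of continuity of entropy gives $\phi(p)\ge\phi(q)-C\epsilon\log(1/\epsilon)\ge-C\epsilon\log(1/\epsilon)$.

Now let the source be regular. The vector $p$ is a convex combination of the extreme points of $\{p'\ge0:Wp'=Wp\}$. Each has the form $W_\Omega^{-1}Wp$, padded with zeros, and is within $C\epsilon$ of $W_\Omega^{-1}P_X$. For small $\epsilon$ the latter vector must be non-negative, so by regularity it is strictly positive. Near this vector, $\phi$ is Lipschitz as a function of the coordinates in $\Omega$. Hence $\phi\ge-C\epsilon$ at each extreme point, and concavity gives $\phi(p)\ge-C\epsilon$.

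By (11), this step proves $f_\epsilon\le f_0+C\omega$.

**Step 3.** *For every $v\in\mathbb S^*$ there is a vector $g_v$, independent of $\epsilon$, such that $\ell(p)\le\epsilon$ implies*
$$\phi(p)\ge g_v^T(Wp-P_X)-C\epsilon^2-C\omega\,\gamma_v(p).\tag{12}$$

Let $\Omega$ be the support of $v$ and let $\gamma=\gamma_v(p)$. Since $v$ is extreme, $W_\Omega$ has linearly independent columns, so
$$p_\Omega-v_\Omega=W_\Omega^+(Wp-P_X)-W_\Omega^+W_{\Omega^c}\,p_{\Omega^c}.\tag{13}$$
The two terms on the right have norms at most $C\epsilon$ and $C\gamma$.

The function $\phi$ is a sum over coordinates. Let $\nabla$ be its gradient at $v$ in the coordinates of $\Omega$. By the inequality $s\ln(s/t)\le(s-t)+(s-t)^2/t$, these coordinates contribute at least
$$\phi(v)+\nabla^T(p_\Omega-v_\Omega)-C\|p_\Omega-v_\Omega\|_2^2$$
to $\phi(p)$. The other coordinates contribute at least $\gamma\log(1/\gamma)-C\gamma$. With $g_v=(W_\Omega^+)^T\nabla$, equation (13) and $\phi(v)\ge0$ give
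$$\phi(p)\ge g_v^T(Wp-P_X)-C\epsilon^2+\gamma\big(\log(1/\gamma)-C_1\big)$$
for a constant $C_1$. This proves (12) if $\gamma\le2^{-C_1}$. Otherwise, Step 2 gives $\phi(p)-g_v^T(Wp-P_X)\ge-C\omega\ge-C2^{C_1}\omega\gamma$.

**Step 4.** Let $q=P_{Y|U_1}\in\mathbb S$ and $p=P_{Y|U_2}$. By (1), $\mathbb E[p|U_1]=q$. Choose $v$ for $q$ as in Step 1, and take the expectation of (12) given $U_1$. The first term vanishes, and $\gamma_v$ is linear, so
$$\mathbb E[\phi(p)|U_1]\ge-C\epsilon^2-C\omega\,\phi(q).$$
By (11), $\mathbb E\phi(q)=\delta$ and $\mathbb E\phi(p)=f_0-I(U_2;Y)$. This proves (3). ∎

## Appendix B

We prove Lemma 3 by the usual symmetrization argument, as in [14]. Let $g$ be a vector of independent uniform signs, and let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. We use Khintchine's inequality $\mathbb E|g^Tx|\ge\|x\|_2/\sqrt2$ [15]. We also use the contraction inequality $\mathbb E\sup_{t\in\mathcal T}\sum_l\sigma_l|t_l|\le\mathbb E\sup_{t\in\mathcal T}\sum_l\sigma_lt_l$ for bounded $\mathcal T\subset\mathbb R^d$ [16, Ch. 11].

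Let the rows $g_l$ of $G$ be independent copies of $g$. Symmetrization, contraction and the sub-Gaussian maximal inequality give
$$\mathbb E\sup_{\|x\|_1\le1}\Big(\mathbb E|g^Tx|-\frac1d\|Gx\|_1\Big)\le\frac2d\,\mathbb E\Big\|\sum_l\sigma_lg_l\Big\|_\infty\le2\sqrt{\frac{2\ln(2d^2)}d}.$$
Fix a $G$ for which the supremum is at most its mean. Khintchine's inequality, homogeneity and $\ln(2d^2)\le2D$ complete the proof. ∎

## Appendix C

We prove Lemma 5. A superscript $(i)$ marks a vector computed from the random posterior $q^{(i)}=P_{Y|U_i}$. By (1), $q^{(i)}=\mathbb E[q^{(K)}|U_i]$.

**Step 1: the residual is spread out.** By (10), $\frac1d\|G\bar\rho^{(K)}\|_1\le4R/\sqrt d$. The constant vector $\rho^{(K)}-\bar\rho^{(K)}$ has Euclidean norm at most $R/d$. Lemma 3 therefore gives
$$\|\rho^{(K)}\|_2\le\frac{4\sqrt2R}{\sqrt d}+8R\sqrt{\frac{2D}d}+\frac Rd\le\tau,\qquad\text{where }\tau=18R\sqrt{D/d}.$$

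**Step 2: one tag for all rounds.** Entrywise, $q_0\le\rho_++\sum_{j\ge1}q_j$, where $\rho_+$ is the positive part of $\rho$. Generate a tag $T$ from $(Y,U_K)$ using fresh randomness. If $J\ne0$, put $T=*$. If $Y=(0,z)$, choose $T\in\{0,1,\dots,K\}$ with probabilities proportional to
$$\rho^{(K)}_+(z),\ q_1^{(K)}(z),\ \dots,\ q_K^{(K)}(z).$$
Let $p_j=\Pr[T=j]$ and $\nu_j^{(i)}(z)=\Pr[Y=(0,z),\,T=j\,|\,U_i]$. Then $\nu_0^{(K)}\le\rho_+^{(K)}$, and $\nu_j^{(K)}\le q_j^{(K)}$ for $j\ge1$.

Since $(Y,T)-U_K-U_i$, we have $\nu_j^{(i)}=\mathbb E[\nu_j^{(K)}|U_i]$. The norm is convex and $q\mapsto q_j$ is linear, so in every round
$$\|\nu_0^{(i)}\|_2\le\tau,\qquad\nu_j^{(i)}\le q_j^{(i)}\quad(j\ge1).\tag{14}$$
Define $E_{ij}=\mathbb E\sum_z\nu_j^{(i)}(z)\log\big(1/\nu_j^{(i)}(z)\big)$. Dropping the non-negative terms with $T=*$ gives
$$H(Y|U_i)+\log(K+2)\ge H(Y,T|U_i)\ge\sum_{j=0}^KE_{ij}.\tag{15}$$

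**Step 3: the entropy of each tag.** Using $\log x\le x$ with $x=\nu_0^{(i)}(z)/\tau^2$, and then (14), we get
$$E_{i0}\ge p_0\log(1/\tau^2)-1=p_0\big(D-\log(324R^2D)\big)-1.\tag{16}$$

Let $j\ge1$. The vector $q_j$ is constant on sets of $2^{t_j}$ points that share the same $b$. Hence, by (14),
$$\nu_j^{(i)}(a,b)\le2^{-t_j}\mu_j^{(i)}(b).$$
Call $b$ *$(i,j)$-heavy* if $\mu_j^{(i)}(b)>RD/d$, a condition that depends on $U_i$. Let $\theta_{ij}$ be the probability that $T=j$ and $B$ is $(i,j)$-heavy. We bound $\mu_j^{(i)}(b)$ by $R$ for heavy $b$ and by $RD/d$ otherwise. This gives
$$E_{ij}\ge p_jt_j+(p_j-\theta_{ij})D-p_j\log(RD).\tag{17}$$

**Step 4: heavy values use up the budget.** The mean entry of $\mu_j^{(i)}$ is at most $R/d$, which is less than $\mu_j^{(i)}(b)/D$ for heavy $b$. Thus
$$\frac12\|\bar\mu_j^{(i)}\|_1=\sum_b\big(\bar\mu_j^{(i)}(b)\big)_+\ge\Big(1-\frac1D\Big)\sum_{b\ \text{heavy}}\mu_j^{(i)}(b).$$
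By (14), the expectation of the last sum is at least $\theta_{ij}$. Put $\theta_{ij}'=(1-1/D)\theta_{ij}\in[0,p_j]$. Taking expectations in (10) gives $\sum_{j\ge1}\epsilon_j\theta_{ij}'\le\epsilon_i'$. Consequently,
$$\sum_{j\ge1}(p_j-\theta_{ij}')\ge\sum_{j\ge1}\big(p_j-\theta_{ij}'+s_i\epsilon_j\theta_{ij}'\big)-s_i\epsilon_i'\ge\sum_{j\ge1}p_j\min(1,s_i\epsilon_j)-s_i\epsilon_i'.\tag{18}$$

**Step 5: summation.** We have $D\sum_j(\theta_{ij}-\theta_{ij}')\le1$ and $t_j\ge\alpha_jD$. So (15)–(18) yield
$$H(Y|U_i)\ge D\Big[p_0+\sum_{j\ge1}p_j\big(\alpha_j+\min(1,s_i\epsilon_j)\big)-s_i\epsilon_i'\Big]-O(\log(KD)).$$
Multiply by $w_i$ and sum over $i$. The $p_j$ do not depend on $i$, and by (8) each of them receives the coefficient one inside the bracket. Finally, $\sum_{j=0}^Kp_j=R/(R+K)\ge1-1/D$. ∎

## Appendix D

We make the source of Section III-C regular while keeping $P_Y$ fixed.

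For each $S\subset\mathcal Y$ with $|S|=|\mathcal X|-1$, consider $\det[W'_S,\ W'P_Y]$ as a polynomial on the column-stochastic matrices $W'$. It is not identically zero: let the columns in $S$ be distinct unit vectors, and let all other columns equal the remaining unit vector. Hence all these determinants are non-zero on a dense set of matrices. Any such $W'$ has full row rank, and by Cramer's rule no vector $(W'_\Omega)^{-1}W'P_Y$ has a zero entry. So it defines a regular source.

Choose such a $W'$ whose columns are within $\ell_1$ distance $\xi'$ of those of $(1-\xi)W+\xi P_X\mathbf 1^T$. Its leakage function $\ell'$ satisfies
$$|\ell'(q)-(1-\xi)\ell(q)|\le2\xi'.$$
Take $\xi'>0$ with $2\xi'\le\xi\epsilon_j$ for every positive $\epsilon_j$. The mechanisms of Lemma 4 then remain admissible for all positive budgets. If $\epsilon_1=0$, then $\alpha_1=1$, and (2) gives $L(0)\le\log|\mathcal X|=D+\log(K+2)$. Thus Lemma 4 holds for $W'$.

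Conversely, a gradual mechanism for $W'$ satisfies the hypothesis of Lemma 5 for $W$ with $\epsilon_i'=\epsilon_i+2\xi+2\xi'$, provided that $\epsilon_K'\le d^{-1/2}$. For sufficiently small $\xi$ this condition holds, and so does $(2\xi+2\xi')D\max_is_i\le1$. The entropies $H(Y|U_i)$ do not depend on the leakage matrix, so the lower bound decreases by at most one bit. ∎

## References

[1] A. Zamani, T. J. Oechtering, and M. Skoglund, "Data disclosure with non-zero leakage and non-invertible leakage matrix," arXiv:2107.07484, 2021.

[2] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500.

[3] A. Zamani, T. J. Oechtering, and M. Skoglund, "A design framework for strongly χ²-private data disclosure," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

[4] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," arXiv:2212.12475.

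[5] B. Rassouli and D. Gündüz, "Optimal utility-privacy trade-off with total variation distance as a privacy measure," arXiv:1801.02505.

[6] A. Zamani, P. Sadeghi, and M. Skoglund, "Privacy-utility trade-offs under multi-level point-wise leakage constraints," arXiv:2601.04815, 2026.

[7] L. Sankar, S. R. Rajagopalan, and H. V. Poor, "Utility and privacy of data sources: Can Shannon help conceal and reveal information?" arXiv:1002.1347, 2010.

[8] S. Taylor, P. K. Vippathalla, and J. Coon, "Adaptive privacy of sequential data releases under collusion," arXiv:2601.21859, 2026.

[9] F. Koufogiannis, S. Han, and G. J. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy and Confidentiality*, vol. 7, no. 2, 2016.

[10] J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh, "Private lossless multiple release," in *Proc. ICML*, 2025.

[11] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

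[12] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] A. Yu. Garnaev and E. D. Gluskin, "On widths of the Euclidean ball," *Soviet Math. Dokl.*, vol. 30, 1984.

[14] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, vol. 51, 2014.

[15] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
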